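\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage[compress]{cite}
\usepackage{amsmath, amssymb}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}

\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\rank}{rank}
\newcommand{\aut}{\mathfrak{aut}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\m}{\mathfrak{m}}
\newcommand{\n}{\mathfrak{n}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\T}{\mathrm{T}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{\LARGE \bf Global Cascades for Weakly Invariant Systems\\ under Proper Group Actions}
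\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A weakly invariant system is known to split into a reduced subsystem driving a group affine one, provided that the symmetry group acts freely and properly and the quotient map has a global section. We remove the assumptions of freeness and of a section. For any proper action of a Lie group $G$ on a connected manifold $M$, a system (with or without inputs) is weakly invariant if and only if it is the image of such a cascade under a fiber bundle projection $G\times S\to M$ along which all solutions lift. The cascade may need more states than the system, and we bound the least number of extra states from both sides using the maps $\pi_j(G)\to\pi_j(M)$. This number never exceeds the dimension of a maximal compact subgroup of the identity component, and for every connected $G$ some free proper action needs that many. The two bounds agree, giving the exact minimum, when the identity component is solvable or $M$ is aspherical. For connected $G$ with simply connected nilradical, we also find global coordinates on $M$ itself in which the dynamics along the nilradical form a chain of forced linear systems.
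\end{abstract}

\section{Introduction}

One of the main uses of symmetry in systems theory is to break a system into smaller pieces. Grizzle and Marcus \cite{Grizzle1985} showed that an invariant control system splits into a subsystem on the orbit space and a left-invariant subsystem on the group, the first driving the second. Nijmeijer and van der Schaft \cite{Nijmeijer1985} obtained a cascade from the weaker hypothesis of partial symmetry, with an unstructured driven subsystem. Welde and van Goor \cite{WeldeVanGoor} recently introduced \textit{weak invariance}, which lies between these two notions. Their main theorem \cite[Thm.~2]{WeldeVanGoor} states that a weakly invariant vector field is a cascade whose driven subsystem is \textit{group affine}, the structure underlying invariant filtering \cite{Barrau2017}. Welde, Link, and van Goor \cite[Sec.~IV]{WeldeLinkVanGoor} then extended this theorem to control systems and proved its converse. To our knowledge, theirs is the strongest decomposition available for weak symmetry.

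Both theorems assume a free and proper action with a global section, so the state space must be a product of the group and the orbit space. This excludes simple examples. Rotations do not act freely on a system of particles, and deleting the states with nontrivial stabilizer can leave a nontrivial bundle (Example~\ref{ex:particles}). For classical invariance, nonfree actions have been treated by reduction to a singular orbit space \cite{Sniatycki2003}, or by lifting the dynamics near one orbit to the product of the group with a local slice, as in the work of Krupa \cite{Krupa1990} and of Fiedler, Sandstede, Scheel, and Wulff \cite{Fiedler1996} (see also \cite{Lerman2015}). Such a lift has more states than the original system. This suggests two questions. Can one cascade describe a weakly invariant system on its entire state space and for the entire lifetime of each solution? If so, how many extra states does it need?

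We study these questions for arbitrary proper actions. Following some background (Sec.~\ref{sec:prelim}), we define \textit{global cascade models} and their \textit{excess}, the number of extra states (Sec.~\ref{sec:models}). We then parametrize all weakly invariant systems in terms of a global slice and prove our main result, a two-sided bound on the least excess (Sec.~\ref{sec:cascades}). The theorems of \cite{WeldeVanGoor,WeldeLinkVanGoor} correspond to the case in which the slice is a section. Our bounds coincide for groups with solvable identity component and for aspherical or highly connected state spaces, though not in general. We finish with a cascade that needs no extra states, for connected groups with simply connected nilradical, and a short summary (Sec.~\ref{sec:conclusion}).

The construction rests on Abels' global slice theorem \cite{Abels1974}, and the form of the lift is that of \cite{Fiedler1996}. The idea of simplifying an action on a covering space comes from Conner and Raymond \cite{ConnerRaymond1971}. The lower bound is in the spirit of the splitting theorems of Oprea \cite{Oprea1986} and Gottlieb \cite{Gottlieb1989}.

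\section{Mathematical Preliminaries}
\label{sec:prelim}

Manifolds are smooth, nonempty, Hausdorff, second countable, without boundary, and of constant dimension. The state space $M$ is connected.

\subsection{Lie Groups and Group Actions}

Let $G$ be a Lie group with identity $e$, identity component $G_0$, and Lie algebra $\g=\T_eG$. Let $\Phi:G\times M\to M$ be a smooth left action, written $\Phi(g,p)=g\cdot p$. It is \textit{proper} if $(g,p)\mapsto(p,g\cdot p)$ is a proper map, or equivalently if $\{g: (g\cdot C)\cap C\neq\emptyset\}$ is compact for every compact $C\subseteq M$.

We use product notation for differentials. For $v\in\T G$ and $h\in G$, the left and right translates of $v$ are $hv$ and $vh$. For $v\in\T_gG$ and $w\in\T_pM$, we write
\[
\diff\Phi(v,w)=v\cdot p+g\cdot w .
\]
Then $(hv)\cdot p=h\cdot(v\cdot p)$ and $(vh)\cdot p=v\cdot(h\cdot p)$. The infinitesimal generator of $\xi\in\g$ is $\xi_M(p)=\xi\cdot p$.

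\subsection{Systems and Weak Invariance}

A \textit{system} $V$ on $M$ is a family of vector fields $V_u$ depending smoothly on a parameter $u$ in a manifold $U$. When $U$ is a point, it is a single vector field. An \textit{input} is a piecewise continuous map $u:\R\to U$, and a \textit{solution} is a continuous, piecewise $C^1$ curve on an open interval with $\dot p=V_{u(t)}(p)$. We do not assume completeness.

A vector field $W$ on $G$ is \textit{group linear}, written $W\in\aut(G)$, if
\begin{equation}
W(gh)=W(g)h+gW(h)\quad\text{for all } g,h\in G.
\label{eq:linear}
\end{equation}
In particular $W(e)=0$. A system on $G$ is group linear if each of its vector fields is. The group affine vector fields are those of the form $g\mapsto W(g)+g\xi$ with $W\in\aut(G)$ and $\xi\in\g$.

\begin{definition}[{\cite{WeldeVanGoor,WeldeLinkVanGoor}}]
A system $V$ on $M$ is \textit{weakly invariant} with respect to a group linear system $W$ on $G$ if
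\begin{equation}
V_u(g\cdot p)=W_u(g)\cdot p+g\cdot V_u(p)
\label{eq:weak}
\end{equation}
for all $u$, $g$, and $p$. It is \textit{strongly invariant} if this holds with $W=0$.
\end{definition}

For effective actions, \eqref{eq:weak} alone forces $W_u$ to be group linear \cite[Prop.~3]{WeldeVanGoor}. Having put group linearity in the definition, we will not need effectiveness.

\subsection{Global Slices}

Let $K\subseteq G$ be a compact subgroup. A \textit{global $K$-slice} is a set $S=\rho^{-1}(eK)$, where $\rho:M\to G/K$ is smooth and equivariant. Such a $\rho$ is a submersion, so $S$ is a closed $K$-invariant submanifold. The map $(g,y)\mapsto(g,g\cdot y)$ identifies $G\times S$ with the pullback of $G\to G/K$ along $\rho$. Hence $(g,y)\mapsto g\cdot y$ is a principal $K$-bundle $G\times S\to M$, with $K$ acting by
\begin{equation}
(g,y)\mapsto(gk^{-1},k\cdot y).
\label{eq:Kaction}
\end{equation}
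Fix an $\Ad_K$-invariant complement $\m$ to the Lie algebra of $K$ in $\g$. For $y\in S$, the map $\xi\mapsto\diff\rho(\xi\cdot y)$ is an isomorphism from $\m$ to $\T_{eK}(G/K)$. Therefore
\begin{equation}
\m\oplus\T_yS\to\T_yM,\qquad(\xi,w)\mapsto\xi\cdot y+w
\label{eq:splitting}
\end{equation}
is an isomorphism. A global $\{e\}$-slice is the same thing as the image of a global section of a free and proper action.

\begin{fact}[Abels {\cite{Abels1974}}]
\label{fact:abels}
If $G$ has finitely many components, $K$ is a maximal compact subgroup, and $\Phi$ is smooth and proper, then a global $K$-slice exists.
\end{fact}

\subsection{Topology of Lie Groups}

We need the following classical results of Cartan, Malcev, Iwasawa, Hopf, and Serre.

\begin{fact}[see {\cite[Ch.~1]{FOT2008}, \cite[Appendix]{MilnorMoore1965}}]
\label{fact:hopf}
Let $G$ be connected, with maximal compact subgroup $K$. The inclusion $K\to G$ is a homotopy equivalence. The groups $\pi_j(G)$ are finitely generated and abelian, and they are finite for even $j$. With the Pontryagin product (induced by group multiplication), $H_*(G;\Q)$ is the exterior algebra on $\bigoplus_{j\geq1}\pi_j(G)\otimes\Q$, embedded by the Hurewicz map.
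\end{fact}

The top degree of $H_*(K;\Q)$ is $\dim K$, and the rank of $\pi_1(K)$ is the dimension of the center of $K$. Writing $[K,K]$ for the commutator subgroup, we obtain
\begin{equation}
\begin{aligned}
\dim K&=\textstyle\sum_{j\geq1}j\rank\pi_j(G),\\
\dim[K,K]&=\textstyle\sum_{j\geq2}j\rank\pi_j(G).
\end{aligned}
\label{eq:dimK}
\end{equation}

\section{Global Cascade Models}
\label{sec:models}

In \cite{WeldeVanGoor,WeldeLinkVanGoor}, the state is written as $p=g\cdot s(y)$, where $s$ is a section over the orbit space. We keep this formula and the form of the cascade, but allow $s$ to be defined on any manifold. The action need not be proper in this section.

\subsection{Definition and Basic Properties}

Consider a manifold $S$, a smooth map $s:S\to M$, a group linear system $W$, a system $\tilde V$ on $S$, and a smooth map $\hat V:U\times S\to\g$. Let $\Psi(g,y)=g\cdot s(y)$, and let $X$ be the system on $G\times S$ given by the cascade
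\begin{subequations}
\label{eq:cascade}
\begin{align}
\dot y&=\tilde V_u(y),\label{eq:cascade_y}\\
\dot g&=W_u(g)+g\hat V_u(y).\label{eq:cascade_g}
\end{align}
\end{subequations}

\begin{definition}
\label{def:model}
These data form a \textit{global cascade model} of a system $V$ on $M$ if the following hold.
\begin{itemize}
\item[(C1)] $\diff\Psi\circ X_u=V_u\circ\Psi$ for all $u\in U$.
\item[(C2)] For every input, every solution $p:J\to M$ of $V$, and every $t_0\in J$, each solution of $X$ starting in $\Psi^{-1}(p(t_0))$ at time $t_0$ extends to all of $J$.
\item[(C3)] $\Psi:G\times S\to M$ is a smooth fiber bundle.
\end{itemize}
The \textit{excess} of the model is the dimension of the fibers, $\dim G+\dim S-\dim M$. The least excess of any global cascade model of $V$ is denoted $r(V)$.
\end{definition}

Condition (C2) says that the cascade never has to be restarted, as it would if $S$ were a disjoint union of small local sections. Condition (C3) is often a consequence of the other two. Call $V$ \textit{weakly controllable} if any two states are joined by finitely many integral curves of the fields $V_u$, each followed forward or backward. The next lemma is proved in the appendix.

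\begin{lemma}
\label{lem:bundle}
If $V$ is weakly controllable, then \textup{(C1)} and \textup{(C2)} imply \textup{(C3)}.
\end{lemma}

Condition (C1) is where weak invariance enters.

\begin{lemma}
\label{lem:related}
Suppose that $\Psi$ is surjective. Then \textup{(C1)} holds if and only if $V$ is weakly invariant with respect to $W$ and, for all $u$ and $y$,
\begin{equation}
V_u(s(y))=\hat V_u(y)\cdot s(y)+\diff s\big(\tilde V_u(y)\big).
\label{eq:along_s}
\end{equation}
\end{lemma}

\begin{proof}
We omit $u$. If $w$ denotes the right-hand side of \eqref{eq:along_s}, then
\[
\diff\Psi\big(X(g,y)\big)=W(g)\cdot s(y)+g\cdot w .
\]
Thus \eqref{eq:weak} and \eqref{eq:along_s} imply (C1). Conversely, (C1) at $g=e$ gives \eqref{eq:along_s}, and (C1) at general $g$ then gives \eqref{eq:weak} for $p\in s(S)$. For such $p$ and any $g,h\in G$, \eqref{eq:linear} yields
\begin{align*}
V(hg\cdot p)&=\big(W(h)g+hW(g)\big)\cdot p+hg\cdot V(p)\\
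&=W(h)\cdot(g\cdot p)+h\cdot V(g\cdot p).
\end{align*}
Every point of $M$ has the form $g\cdot p$, so \eqref{eq:weak} holds everywhere.
\end{proof}

\subsection{Two Properties of Group Linear Systems}

The driven subsystem never escapes in finite time. For a single vector field on a connected group this is well known (see \cite{Jouan2010}). We need it with inputs and without connectedness.

\begin{lemma}
\label{lem:noescape}
Let $W$ be a group linear system, $u$ an input, and $\xi:J\to\g$ piecewise continuous on an open interval. Then every solution of $\dot g=W_u(g)+g\xi(t)$ extends to $J$.
\end{lemma}

\begin{proof}
By \eqref{eq:linear}, if $g$ solves this equation and $\dot h=W_u(h)$, then $hg$ also solves it. In particular, products of solutions of $\dot h=W_u(h)$ are solutions. Fix a compact interval $I$ and $t_0\in I$. The values $h(t_0)$ for which $h$ exists on $I$ form a set closed under products. This set is a neighborhood of the equilibrium $e$, so it contains $G_0$.

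Suppose that the domain of a maximal solution $g$ has an endpoint $t_1\in J$. Choose a solution $g_1$ that is defined on a compact interval $I$ with $t_1$ in its interior and lies in the same component of $G$ as $g$. Pick $t_0\in I$ in the domain of $g$, and let $h(t_0)=g(t_0)g_1(t_0)^{-1}\in G_0$. Then $hg_1$ extends $g$ past $t_1$, a contradiction.
\end{proof}

\begin{remark}
\label{rem:trivial}
By Lemmas~\ref{lem:related} and~\ref{lem:noescape}, every weakly invariant system has the model $S=M$, $s=\id_M$, $\tilde V=V$, $\hat V=0$, of excess $\dim G$. This model reduces nothing. The real problem is to make the excess, and hence the driving subsystem, small.
\end{remark}

A group linear vector field need not be tangent to a given compact subgroup. The standard averaging argument for cocycles shows that, along that subgroup, it agrees with the generator of a conjugation.

\begin{lemma}
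\label{lem:average}
Let $W\in\aut(G)$, let $K\subseteq G$ be a compact subgroup with Haar probability measure $\diff k$, and set
\[
\zeta(W)=\int_K W(k)k^{-1}\,\diff k\in\g .
\]
Then $W(k)=\zeta(W)k-k\zeta(W)$ for all $k\in K$.
\end{lemma}

\begin{proof}
By \eqref{eq:linear}, the map $b(g)=W(g)g^{-1}$ satisfies $b(kh)=b(k)+\Ad_kb(h)$. Integrating over $h\in K$ gives $\zeta(W)=b(k)+\Ad_k\zeta(W)$. Now translate on the right by $k$.
\end{proof}

\section{Cascade Decompositions under Proper Actions}
\label{sec:cascades}

\subsection{The Cascade on a Global Slice}

We first describe all weakly invariant systems in terms of data on a global slice.

\begin{theorem}
\label{thm:slice}
Let $K\subseteq G$ be a compact subgroup, $S\subseteq M$ a global $K$-slice, and $W$ a group linear system. Put $\zeta_u=\zeta(W_u)$. The formula
\begin{equation}
V_u(y)=\big(\zeta_u+a_u(y)\big)\cdot y+\tilde V_u(y),\qquad y\in S,
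\label{eq:bijection}
\end{equation}
defines a bijection between
\begin{itemize}
\item systems $V$ on $M$ that are weakly invariant with respect to $W$, and
\item pairs consisting of a strongly $K$-invariant system $\tilde V$ on $S$ and a smooth map $a:U\times S\to\m$ with $a_u(k\cdot y)=\Ad_ka_u(y)$ for all $k\in K$.
\end{itemize}
With $s$ the inclusion and $\hat V_u=\zeta_u+a_u$, the cascade \eqref{eq:cascade} is a global cascade model of $V$ with fiber $K$.
\end{theorem}

\begin{proof}
All constructions below are smooth in $u$, which we omit. Let $V$ be weakly invariant with respect to $W$. For $k\in K$, \eqref{eq:weak} and Lemma~\ref{lem:average} give
\begin{equation}
\begin{aligned}
(V-\zeta_M)(k\cdot p)&=k\cdot V(p)+\big(W(k)-\zeta k\big)\cdot p\\
&=k\cdot(V-\zeta_M)(p).
\end{aligned}
\label{eq:subtract}
\end{equation}
Decomposing $V-\zeta_M$ along $S$ by \eqref{eq:splitting} gives unique smooth $a$ and $\tilde V$ satisfying \eqref{eq:bijection}. Since
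\[
k\cdot(\xi\cdot y+w)=(\Ad_k\xi)\cdot(k\cdot y)+k\cdot w,
\]
uniqueness and \eqref{eq:subtract} show that $a(k\cdot y)=\Ad_ka(y)$ and $\tilde V(k\cdot y)=k\cdot\tilde V(y)$.

The map $\Psi$ is a principal $K$-bundle, which gives (C3), and Lemma~\ref{lem:related} gives (C1). In particular, $V$ is determined by $(\tilde V,a)$. On a compact subinterval $I\subset J$, a solution of $X$ lying over $p:J\to M$ stays in the compact set $\Psi^{-1}(p(I))$, so it cannot escape. This gives (C2).

It remains to show that every pair $(\tilde V,a)$ occurs. Let $X^G(g,y)=W(g)+g\zeta+ga(y)$ be the $G$-component of the corresponding cascade. By \eqref{eq:linear} and Lemma~\ref{lem:average},
\begin{align*}
X^G(gk^{-1},k\cdot y)&=W(g)k^{-1}+g\big(\zeta k^{-1}-k^{-1}\zeta\big)\\
&\qquad+gk^{-1}\zeta+ga(y)k^{-1}\\
&=X^G(g,y)k^{-1}.
\end{align*}
Thus $X$ is invariant under \eqref{eq:Kaction} and descends to a smooth system $V$ on $M$. By Lemma~\ref{lem:related}, $V$ is weakly invariant with respect to $W$ and satisfies \eqref{eq:bijection}.
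\end{proof}

The proof does not use the connectedness of $M$. For $K=\{e\}$ it recovers \cite[Thm.~2]{WeldeVanGoor}, together with the extension and converse in \cite{WeldeLinkVanGoor}. It also identifies exactly when the extra states can be confined to a compact fiber.

\begin{corollary}
\label{cor:compact}
A weakly invariant system has a global cascade model with compact fibers if and only if $\Phi$ is proper and $G$ has finitely many components.
\end{corollary}

\begin{proof}
Sufficiency follows from Fact~\ref{fact:abels} and Theorem~\ref{thm:slice}. Conversely, suppose that the fibers are compact. Since $M$ is connected, every component of $G\times S$ meets a given fiber, so $G$ has finitely many components. For compact $C\subseteq M$, the projection $A$ of $\Psi^{-1}(C)$ to $G$ is compact. If $p=\Psi(h,y)$ and $g\cdot p=\Psi(gh,y)$ both lie in $C$, then $g\in AA^{-1}$. Hence $\Phi$ is proper.
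\end{proof}

\subsection{The Least Excess}

For $j\geq1$, define
\begin{equation}
\kappa_j=\rank\,\ker\big(\pi_j(G,e)\to\pi_j(M,p)\big),
\label{eq:kappa}
\end{equation}
where the map is induced by $g\mapsto g\cdot p$. The kernel consists of the spheres in $G$ whose image is null-homotopic in $M$. It does not depend on $p$, because $M$ is connected. By \eqref{eq:dimK}, only finitely many $\kappa_j$ are nonzero. We can now state the main result.

\begin{theorem}
\label{thm:main}
Let $\Phi$ be a proper action of a Lie group $G$ on a connected manifold $M$, and let $K$ be a maximal compact subgroup of $G_0$. A system $V$ on $M$ is weakly invariant if and only if it has a global cascade model, and in that case
\begin{equation}
\sum_{j\geq1}j\kappa_j\;\leq\;r(V)\;\leq\;\kappa_1+\dim[K,K]\;\leq\;\dim K.
\label{eq:main}
\end{equation}
Moreover, a single map $s:S\to M$, depending only on $\Phi$, carries a model of excess $\kappa_1+\dim[K,K]$ for every weakly invariant system.
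\end{theorem}

\begin{proof}
A system with a model is weakly invariant by Lemma~\ref{lem:related}, and the last inequality follows from \eqref{eq:dimK}. Let $V$ be weakly invariant with respect to $W$. Steps 1--3 construct the asserted model, and Step 4 proves the lower bound. In Steps 1 and 2 we assume that $G$ is connected.

\textit{Step 1: a proper action on the universal cover.}
Let $q:M'\to M$ be the universal cover, and let $\Lambda$ be the kernel of $\pi_1(G)\to\pi_1(M)$. Let $c:G'\to G$ be the connected covering group with $c_*\pi_1(G')=\Lambda$, and put $\Gamma=\ker c$. The map $(g',x)\mapsto c(g')\cdot q(x)$ from $G'\times M'$ to $M$ is trivial on fundamental groups. It therefore has a unique lift to $M'$ with $(e,x)\mapsto x$. By uniqueness of lifts, this is a smooth action of $G'$ on $M'$.

To see that it is proper, consider
\[
Z=\{(g,x,x')\in G\times M'\times M': g\cdot q(x)=q(x')\}.
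\]
The projection of $Z$ to the first two factors is the pullback of the covering $q$ along $(g,x)\mapsto g\cdot q(x)$. A loop in $G\times M'$ lifts to a loop in $Z$ exactly when its image in $M$ is null-homotopic, that is, when its class lies in $\Lambda\subseteq\pi_1(G)=\pi_1(G\times M')$. The connected covering $c\times\id:G'\times M'\to G\times M'$ corresponds to the same subgroup. Hence the map of coverings
\[
\iota:G'\times M'\to Z,\qquad(g',x)\mapsto\big(c(g'),x,g'\cdot x\big)
\]
is a homeomorphism onto a component of $Z$, which is closed. The projection $Z\to M'\times M'$ is proper because $\Phi$ is. Composing it with $\iota$ shows that $G'$ acts properly. Also, $\Gamma$ acts on $M'$ by deck transformations, and it acts freely because $\iota$ is injective.

\textit{Step 2: descending the cascade.}
Let $K'$ be a maximal compact subgroup of $G'$. We have $\pi_1(G')\cong\Lambda$ and $\pi_j(G')\cong\pi_j(G)$ for $j\geq2$, so \eqref{eq:dimK} gives
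\[
\dim K'=\kappa_1+\dim[K,K].
\]
By Fact~\ref{fact:abels}, there is a global $K'$-slice $S\subseteq M'$. Set $s=q|_S$. This choice does not involve $V$.

Lift $V$ and $W$ to systems $V'$ on $M'$ and $W'$ on $G'$. The local diffeomorphisms $c$ and $q$ intertwine the products and the actions, so \eqref{eq:linear} and \eqref{eq:weak} hold for $W'$ and $V'$. Theorem~\ref{thm:slice} gives a model of $V'$ with data $\tilde V,\hat V$ and projection $\Psi':G'\times S\to M'$. Identify the Lie algebras of $G'$ and $G$ by $\diff c$, and use the same $\tilde V,\hat V$ in \eqref{eq:cascade} on $G\times S$. The covering $c\times\id$ maps the first cascade to the second, and
\[
\Psi\circ(c\times\id)=q\circ\Psi'.
\]
This gives (C1). For (C2), let $p:J\to M$ be a solution with $p(t_0)=\Psi(g,y)$, and choose $g'\in c^{-1}(g)$. Lift $p$ to a solution of $V'$ on $J$ through $\Psi'(g',y)$, lift that to $G'\times S$ through $(g',y)$, and apply $c\times\id$.

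For (C3), let $O\subseteq M$ be a coordinate ball. Then $q^{-1}(O)$ is a disjoint union of sheets $O_i$, which $\Gamma$ permutes freely. Since $\Psi'$ is equivariant, $\Gamma$ also freely permutes the sets $(\Psi')^{-1}(O_i)\cong O\times K'$. Now $G\times S$ is the quotient of $G'\times S$ by $\Gamma$. So $\Psi^{-1}(O)$ is a disjoint union of copies of $O\times K'$, one for each $\Gamma$-orbit of sheets. Thus $\Psi$ is a fiber bundle with fibers of dimension $\dim K'$.

\textit{Step 3: disconnected groups.}
For general $G$, the subgroup $G_0$ acts properly and $W$ restricts to it. Take the data $s,\tilde V,\hat V$ just constructed for $G_0$, and use them on $G\times S$. The excess is unchanged. Equation \eqref{eq:along_s} holds, so Lemma~\ref{lem:related} gives (C1). Since $\Psi(hg,y)=h\cdot\Psi(g,y)$, the restriction of $\Psi$ to each set $hG_0\times S$ is a fiber bundle. All these bundles are trivial over any coordinate ball, which gives (C3).

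For (C2), let $p:J\to M$ be a solution with $p(t_0)=g_0\cdot s(y_0)$. By Lemma~\ref{lem:noescape}, the solution of $\dot h=W_u(h)$ with $h(t_0)=g_0^{-1}$ exists on $J$. By \eqref{eq:weak}, $h(t)\cdot p(t)$ is a solution of $V$ through $s(y_0)$. Condition (C2) for $G_0$ then shows that the solution of \eqref{eq:cascade_y} through $y_0$ exists on $J$. By Lemma~\ref{lem:noescape}, so does the solution of \eqref{eq:cascade_g} through $g_0$.

\textit{Step 4: the lower bound.}
Consider any global cascade model. Fix $y_0\in S$, and put $p_0=s(y_0)$ and $F=\Psi^{-1}(p_0)$. Let $d=\sum_jj\kappa_j$, which we may assume is positive. For each $j$, choose $\kappa_j$ rationally independent elements of the kernel in \eqref{eq:kappa}. Represent all of these by based maps $\alpha_i:\mathbb{S}^{n_i}\to G_0$, $i=1,\dots,m$. On the $d$-dimensional manifold $P=\mathbb{S}^{n_1}\times\dots\times\mathbb{S}^{n_m}$, define
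\[
\alpha(z)=\alpha_1(z_1)\,\alpha_2(z_2)\cdots\alpha_m(z_m)\in G .
\]
The class $\alpha_*[P]\in H_d(G;\Q)$ is the Pontryagin product of the Hurewicz images of the $\alpha_i$. By Fact~\ref{fact:hopf} applied to $G_0$, it is an exterior product of independent generators, so it is nonzero.

On the other hand, $z\mapsto\alpha(z)\cdot p_0$ is null-homotopic in $M$. Indeed, $z_m\mapsto\alpha_m(z_m)\cdot p_0$ is homotopic to the constant $p_0$. Acting on this homotopy by $\alpha_1(z_1)\cdots\alpha_{m-1}(z_{m-1})$ removes the last factor of $\alpha$, and the other factors are removed in turn.

The map $z\mapsto(\alpha(z),y_0)$ is a lift of this null-homotopic map through the fiber bundle $\Psi$. By the homotopy lifting property, it is homotopic to a map into $F$. Projecting to $G$, we see that $\alpha$ factors through $F$ up to homotopy. Hence $H_d(F;\Q)\neq0$, and the manifold $F$ has dimension at least $d$.
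\end{proof}

In several broad situations, Theorem~\ref{thm:main} determines the least excess exactly.

\begin{corollary}
\label{cor:exact}
In the setting of Theorem~\ref{thm:main}, suppose that $\pi_j(G)\to\pi_j(M)$ has finite image for every $j\geq2$. Then every weakly invariant system satisfies
\[
r(V)=\kappa_1+\dim[K,K].
\]
This applies when $M$ is aspherical. It applies when $G_0$ is solvable, giving $r(V)=\kappa_1$, and when $M$ is $(\dim K)$-connected, giving $r(V)=\dim K$.
\end{corollary}

\begin{proof}
The hypothesis gives $\kappa_j=\rank\pi_j(G)$ for $j\geq2$, so the two bounds on $r(V)$ agree by \eqref{eq:dimK}. If $M$ is aspherical, then $\pi_j(M)=0$ for $j\geq2$. If $G_0$ is solvable, then $K$ is a torus, so $[K,K]$ is trivial and $\pi_j(G)=0$ for $j\geq2$. Finally, $\pi_j(G)$ is finite for $j>\dim K$ by \eqref{eq:dimK}. So if $M$ is $(\dim K)$-connected, all the images are finite and $\kappa_j=\rank\pi_j(G)$ for every $j\geq1$.
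\end{proof}

For instance, let the circle act on a nontrivial principal circle bundle. No global section exists. For the Hopf bundle $\mathbb{S}^3\to\mathbb{S}^2$ we get $r(V)=1$. For a bundle over the two-torus, the fundamental group of the fiber injects, and $r(V)=0$.

The bound $\dim K$ cannot be lowered for any connected group, even if the action is assumed free and (C3) is dropped.

\begin{proposition}
\label{prop:sharp}
Let $G$ be connected, with maximal compact subgroup $K$. There is a free and proper action of $G$ with the following property. For each $W\in\aut(G)$, some system $V$ is weakly invariant with respect to $W$, and every cascade satisfying \textup{(C1)} and \textup{(C2)} for $V$ has excess at least $\dim K$.
\end{proposition}

\begin{proof}
Let $d=\dim K$ and embed $K$ in $\mathrm{O}(n)$. The Stiefel manifold $E$ of orthonormal $n$-frames in $\R^{n+d+1}$ is compact and $d$-connected, and $K$ acts freely on it. Let $M$ be the quotient of $G\times E$ by \eqref{eq:Kaction}. Then $G$ acts freely and properly on $M$, with global $K$-slice $E$. Since $M$ is a bundle over the contractible space $G/K$ with fiber $E$, it is $d$-connected.

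By Theorem~\ref{thm:slice}, some vector field $Y_0$ is weakly invariant with respect to $W$. The vector bundle $\T M/G$ over the compact manifold $M/G$ is spanned by finitely many sections. These are strongly invariant vector fields $Y_1,\dots,Y_l$ spanning each $\T_pM$. The system $V_u=Y_0+\sum_iu_iY_i$, $u\in\R^l$, is weakly invariant with respect to $W$. Its vector fields span each tangent space of the connected manifold $M$, so it is weakly controllable. Lemma~\ref{lem:bundle} and Corollary~\ref{cor:exact} finish the proof.
\end{proof}

\begin{example}
\label{ex:particles}
Consider $n\geq3$ particles in $\R^3$ under a constant gravitational acceleration $\gamma$,
\[
\dot x_i=v_i,\qquad\dot v_i=\gamma+f_i .
\]
Here $f_i$ is a smooth function of the input and of the differences $x_j-x_1$ and $v_j-v_1$, equivariant under rotation of the differences. The group $G=(\R^3\times\R^3)\rtimes\mathrm{SO}(3)$ acts properly on $\R^{6n}$ by $(x_i,v_i)\mapsto(Rx_i+b_1,Rv_i+b_2)$. Substitution verifies \eqref{eq:linear} and \eqref{eq:weak} for the vector field $W$ given by
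\[
\dot b_1=b_2,\qquad\dot b_2=\gamma-R\gamma,\qquad\dot R=0 .
\]
(A nine-dimensional weak symmetry of a single aerial vehicle is studied in \cite{WeldeLinkVanGoor}.) The action is free exactly on the open set $M^\circ$ where the $3\times(2n-2)$ matrix of differences has rank at least two. The complement is a union of two submanifolds of codimension at least $4n-6\geq6$, so $M^\circ$ is $4$-connected by transversality. As $G$ is not simply connected, $M^\circ$ has no global section. The global decompositions of \cite{WeldeVanGoor,WeldeLinkVanGoor} therefore apply to neither $\R^{6n}$ nor $M^\circ$.

Corollary~\ref{cor:exact} gives $r(V)=3$ on both spaces. The minimum is attained by the global $\mathrm{SO}(3)$-slice $\sum_ix_i=\sum_iv_i=0$, for which $\zeta(W)$ generates the velocity shift by $\gamma$.
\end{example}

\begin{remark}
\label{rem:limits}
The upper bound in \eqref{eq:main} needs properness. If $\R$ acts on $\R$ by dilations, then $K$ is trivial, but $\Psi$ can be a submersion over the fixed point only if $\dim S\geq1$. Thus $r(V)=1$.

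Outside Corollary~\ref{cor:exact}, either bound on $r(V)$ can be strict. For $G=\mathrm{SU}(2)$ acting by left translation on itself or on $\mathrm{SU}(3)$, the bounds are $0$ and $3$. In the first case $r(V)=0$. In the second case $r(V)>0$. Otherwise $\Psi$ would be a covering, making $\mathrm{SU}(2)$ a direct factor of the simply connected manifold $\mathrm{SU}(3)$, whereas $\pi_4(\mathrm{SU}(2))=\mathbb{Z}/2$ and $\pi_4(\mathrm{SU}(3))=0$.
\end{remark}

\subsection{Cascade Coordinates along the Nilradical}

Part of the group can often be split off with no extra states. Let $G$ be connected and let $N$ be its \textit{nilradical}, the largest connected nilpotent normal subgroup, which is closed. Let $\n=\n^1\supset\dots\supset\n^{\ell+1}=0$ be the lower central series of its Lie algebra, and choose subspaces with $\n^i=\n_i\oplus\n^{i+1}$. The following result covers $\mathrm{SE}(2)$, $\mathrm{SE}(3)$, and the group in Example~\ref{ex:particles}.

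\begin{proposition}
\label{prop:nil}
Suppose that $G$ is connected, $N$ is simply connected, and $\Phi$ is proper. Then $M/N$ is a manifold, and there is a diffeomorphism $M\cong M/N\times\n_1\times\dots\times\n_\ell$ under which every weakly invariant system takes the form
\begin{align*}
\dot y&=\bar V_u(y)+\eta_u\cdot y,\\
\dot x_i&=A_i(u)\,x_i+P_i(x_1,\dots,x_{i-1},y,u).
\end{align*}
Here $\bar V$ is strongly $G/N$-invariant and $P_i$ is polynomial in the $x_j$. The element $\eta_u\in\g/\n$ and the linear maps $A_i(u)$ depend only on $W_u$.
\end{proposition}

\begin{proof}
The map $\exp:\n\to N$ is a diffeomorphism, and $N$ has no nontrivial compact subgroup. Stabilizers of a proper action are compact, so $N$ acts freely and properly. The principal bundle $M\to M/N$ has contractible fiber, and hence a smooth section $s$. We use the coordinates $p=\exp(x)\cdot s(y)$, where $x=\sum_ix_i$.

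By Lemma~\ref{lem:noescape} and its proof, $W_u$ generates a flow of automorphisms $\sigma_t$ of $G$. Their differentials at $e$ are $e^{tD_u}$ for a derivation $D_u$ of $\g$. Automorphisms preserve $N$, so $W_u$ is tangent to $N$ and induces a group linear vector field $\bar W_u$ on $G/N$. Theorem~\ref{thm:slice}, applied to $N$ with trivial $K$, gives the cascade \eqref{eq:cascade} with $g=\exp x$ and $y\in M/N$. Projecting \eqref{eq:weak} to $M/N$ shows that $\tilde V$ is weakly invariant under $G/N$ with respect to $\bar W$.

Every derivation of $\g$ maps the radical $\mathfrak r$ into $\n$ \cite[Ch.~III, Thm.~7]{Jacobson1962}. Applied to inner derivations, this shows that $\mathfrak r/\n$ is central in $\g/\n$. By the Levi decomposition, $\g/\n$ is then the direct sum of $\mathfrak r/\n$ and its own derived algebra, which is semisimple. The derivation induced by $D_u$ vanishes on the first summand and preserves the second. It therefore equals $\ad\eta_u$ for a unique $\eta_u$ in the second summand. As $G/N$ is connected, $\sigma_t$ induces conjugation by $\exp(t\eta_u)$, so $\bar W_u(h)=\eta_uh-h\eta_u$. The computation \eqref{eq:subtract} now shows that $\bar V_u(y)=\tilde V_u(y)-\eta_u\cdot y$ is strongly $G/N$-invariant.

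Finally, $\sigma_t(\exp x)=\exp(e^{tD_u}x)$. Together with the formula for the differential of $\exp$, this turns \eqref{eq:cascade_g} into
\[
\dot x=D_ux+\frac{\ad x}{1-e^{-\ad x}}\,\hat V_u(y),
\]
where the power series terminates. Since $D_u$ preserves each $\n^i$, the $\n_i$-component of $D_ux$ is $A_i(u)x_i$ plus a linear function of $x_1,\dots,x_{i-1}$, where $A_i(u)$ is the map induced on $\n^i/\n^{i+1}\cong\n_i$. Any bracket involving $x_j$ with $j\geq i$ lies in $\n^{i+1}$. So the $\n_i$-component of the second term is polynomial in $x_1,\dots,x_{i-1}$ and independent of the other $x_j$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

The group affine cascade of a weakly invariant system does not depend on freeness or on a global section. Under any proper action on a connected manifold, one cascade describes every solution for its whole lifetime, using at most $\kappa_1+\dim[K,K]$ extra states. At least $\sum_jj\kappa_j$ extra states are unavoidable. This settles the minimum for groups with solvable identity component and for aspherical or highly connected state spaces. We have not determined the minimum when the two bounds differ, and Remark~\ref{rem:limits} shows that torsion in the homotopy groups then plays a role. It would also be useful to know whether the error dynamics of \cite{WeldeLinkVanGoor} can be formulated on these models for observer design.

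\appendix

The proof of Lemma~\ref{lem:bundle} is a version of Ehresmann's fibration argument (compare \cite{Sussmann1975}). Write $\tau^u_t$ for the local flow of $V_u$, and let $\mathcal P$ be the set of finite compositions of these maps, for arbitrary $u\in U$ and $t\in\R$. We use the following case of Sussmann's orbit theorem \cite{Sussmann1973}: if $V$ is weakly controllable, then each $\T_pM$ is spanned by the vectors $(\varphi_*V_u)(p)$, where $u\in U$ and $\varphi\in\mathcal P$ has $p$ in its image.

\begin{proof}[Proof of Lemma~\ref{lem:bundle}]
By (C1) and (C2), the time-$t$ flow of $X_u$ is defined at $z$ exactly when $\tau^u_t$ is defined at $\Psi(z)$, and $\Psi$ intertwines the two flows. So if a composition $\varphi\in\mathcal P$ is defined at $p$, the same composition of flows of $X$ maps $\Psi^{-1}(p)$ bijectively onto $\Psi^{-1}(\varphi(p))$. By weak controllability, $\Psi$ is surjective.

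Fix $p\in M$, and choose a basis of $\T_pM$ of the form $((\varphi_i)_*V_{u_i})(p)$, $i=1,\dots,n$. For $t\in\R^n$, put
\[
\theta_t=\big(\varphi_1\circ\tau^{u_1}_{t_1}\circ\varphi_1^{-1}\big)\circ\dots\circ\big(\varphi_n\circ\tau^{u_n}_{t_n}\circ\varphi_n^{-1}\big).
\]
The partial derivatives of $\beta(t)=\theta_t(p)$ at $t=0$ are the chosen basis vectors. Thus $\beta$ is a diffeomorphism from a small ball $B$ about $0$ onto a neighborhood $O$ of $p$.

Let $\Theta_t$ be the corresponding composition of flows of $X$, and let $F=\Psi^{-1}(p)$. For each $z\in F$, the map $\beta(t)\mapsto\Theta_t(z)$ is a smooth local section of $\Psi$ through $z$. Hence $\Psi$ is a submersion along $F$, and $F$ is a submanifold. The smooth map
\[
B\times F\to\Psi^{-1}(O),\qquad(t,z)\mapsto\Theta_t(z)
\]
covers $\beta$. It has the smooth inverse $z'\mapsto(t,\Theta_t^{-1}(z'))$, where $t=\beta^{-1}(\Psi(z'))$. It is therefore a local trivialization of $\Psi$.
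\end{proof}

\end{document}
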